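\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ub}{\underline{b}}

\title{\bf A short proof of uniform optimal inference\\ with estimated weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guerre and Wang (2026) average a growing number of estimators with estimated adaptive weights. Their main theorem states that the average is asymptotically normal and optimal, uniformly over homogeneous and heterogeneous parameters. This note gives a short, self-contained proof. The estimated weights are compared directly with deterministic ones. Errors specific to each subsample are removed by the Cauchy--Schwarz inequality, and the error common to all subsamples by a geometric series. The argument needs no convergence rate for the heterogeneity variance estimator, no regularized weights and no preliminary theory of random weights. It uses four moments instead of eight, and allows more subsamples under strong heterogeneity.
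\end{abstract}

\section{Introduction}

When a sample is split into many groups, a natural way to combine the group estimators is to weight each by the inverse of its variance. That variance has two unknown parts, one due to sampling within the group and one due to variation of the parameter across groups. Both are estimated from the data being averaged, so the weights are correlated with the estimators and with one another. Theorem 4.5 of \citet{gw2026}, GW hereafter, states that Gaussian inference nevertheless remains valid and optimal, uniformly in the amount of heterogeneity. The purpose of this note is to prove that theorem by elementary means.

Related results come from meta-analysis, distributed estimation and panel data. The weights go back to \citet{cochran1954}, \citet{swamy1970} and \citet{dl1986}. \citet{zeng2015} obtain a central limit theorem when heterogeneity shrinks with the study size. \citet{zou2026} prove asymptotic normality of the random-effects estimator for unbiased study estimates with known variances. Their comparison with an oracle estimator has a remainder quadratic in the error of the heterogeneity variance, which they control through a convergence rate; see their display (C.12). \citet{gu2023} use estimated inverse-variance weights for a parameter common to all groups, and \citet{lu2023} obtain uniform inference for equally weighted averages in linear panels. To our knowledge, GW give the only earlier argument that covers biased estimators, estimated weights and all degrees of heterogeneity together.

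That argument rests on four propositions: an expansion for general estimated weights, a study of population weights that depend on the random group parameters, convergence rates for variance estimators, and a central limit theorem for general weights. To apply them, GW regularize the adaptive weights with smooth cutoffs and expand them to second order in the heterogeneity variance.

Three observations make these steps unnecessary. First, the target weights can be taken deterministic, by evaluating each variance function at the mean parameter. Such weights have no correlation bias. Second, the errors specific to each group then have a vanishing \emph{sum} of squares. This one bound controls both their effect on the average and their maximum, so no cutoff is needed to invert the estimated variances. Third, the remaining error is a single matrix shared by all groups. In the power series of the weighted sum in that matrix, every coefficient is a sum of independent vectors with deterministic weights, and one variance bound controls them all. Consistency of the heterogeneity variance estimator, on the natural scale, is therefore enough.

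Several ingredients are borrowed. The rescaling is GW's, and they also compare the variance function with its value at the mean parameter when computing moments. Removing a consistent preliminary estimator by stochastic equicontinuity is a standard strategy \citep{andrews1994}. In hierarchical models, \citet{perry2017} compares weighted estimators over a neighbourhood of the true variance parameter. Here the equicontinuity comes from the Neumann series for a matrix inverse. The efficiency inequality is the classical one of \citet{aitken1935}.

Sections \ref{sec:framework} and \ref{sec:assumptions} recall the model and the assumptions. Section \ref{sec:results} states two preliminary results and the theorem, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix A, which uses no result of GW.

\section{Subsamples, estimators and weights}
\label{sec:framework}

\paragraph{Subsamples.}
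There are $N$ observations in $G=G_N$ groups of sizes $n_1,\ldots,n_G$, with average size $n=N/G$. The groups are balanced throughout: $1/C_0\le n_g/n\le C_0$ for a constant $C_0$. Sums and maxima over $g$ run from $1$ to $G$, and a bar denotes an average over $g$.

\paragraph{Group parameters and their estimators.}
Group $g$ has parameter $\theta_g=\theta+\delta_g$ in $\mathbb{R}^D$, where the $\delta_g$ are i.i.d.\ with mean zero and variance $\Sigma$. Homogeneity is the case $\Sigma=0$. For some $b>1/2$, the estimator of $\theta_g$ satisfies
\begin{equation}
\widehat\theta_g=\theta+\delta_g+\widehat\varepsilon_g+\frac{B_{n_g,g}(\theta_g)}{n_g^b},
\qquad
\E[\widehat\varepsilon_g\mid\theta_g]=0,
\quad
\Var(\widehat\varepsilon_g\mid\theta_g)=\frac{\Omega_{n_g,g}(\theta_g)}{n_g}.
\label{Model}
\end{equation}
The pairs $(\delta_g,\widehat\varepsilon_g)$, and hence the $\widehat\theta_g$, are independent across groups. The asymptotic variance function is $\Omega_g(\cdot)$, and $\widehat\Omega_g=\widehat\Omega_g(\widehat\theta_g)$ is a symmetric estimator of $\Omega_g(\theta_g)$. Put $\ub=\min(b,1)$.

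\paragraph{Weights.}
Matrices $W_1,\ldots,W_G$ with an invertible sum define the estimator $\widehat\theta(W)=(\sum_g W_g)^{-1}\sum_g W_g\widehat\theta_g$. GW's adaptive weights are
\begin{equation}
\widehat W_g^\star=\Big(\check\Sigma+\frac{\widehat\Omega_g}{n_g}\Big)^{-1},
\qquad
\check\Sigma=\frac1G\sum_g\big(\widehat\theta_g-\overline{\widehat\theta}\big)\big(\widehat\theta_g-\overline{\widehat\theta}\big)'-\frac1G\sum_g\frac{\widehat\Omega_g}{n_g}.
\label{Adaptive}
\end{equation}
The theorem also involves two infeasible versions,
\[
W_g^\star=\Big(\Sigma+\frac{\Omega_g(\theta_g)}{n_g}\Big)^{-1}
\qquad\text{and}\qquad
W_g^\circ=\Gamma_g^{-1},\quad \Gamma_g=\Sigma+\frac{\Omega_{n_g,g}(\theta_g)}{n_g}.
\]
An inverse or square root that fails to exist may be given any value. The proof shows that this happens with vanishing probability.

\section{Main assumptions}
\label{sec:assumptions}

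We write $\|\cdot\|$ for the Euclidean and operator norms, $\|X\|_p=\E^{1/p}[\|X\|^p]$, and $\preccurlyeq$ for the order on symmetric matrices. A superscript $(1)$ denotes a derivative. The functions above are defined on a parameter set $\mathcal T$. As in GW's Taylor expansions, $\mathcal T$ is understood to contain the segments joining $\theta_g$ to $\theta$ and to $\widehat\theta_g$, so that the mean value inequality applies on them. The following bounds hold for all $g$ and $N$, with fixed $\kappa>0$ and $v>0$.

\subparagraph{Assumption He.}
\emph{Either $\Sigma=0$, or $\Sigma$ is invertible and $\|\Sigma\|$, $\|\Sigma\|\,\|\Sigma^{-1}\|$ and $\|\Sigma^{-1/2}\delta_g\|_4$ are at most $\kappa$.}

\subparagraph{Assumption E.}
\emph{The quantities $\sqrt{n_g}\,\|\widehat\theta_g-\theta_g\|_4$, $\|B_{n_g,g}(\tau)\|$ and $\|\Omega_{n_g,g}^{-1}(\tau)\|$, $\tau\in\mathcal T$, are at most $\kappa$.}

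\subparagraph{Assumption V.}
\emph{The quantities $\|\Omega_g(\tau)\|$, $\|\Omega_g^{-1}(\tau)\|$, $\|\Omega_g^{(1)}(\tau)\|$ and $n_g^v\|\Omega_{n_g,g}(\tau)-\Omega_g(\tau)\|$, $\tau\in\mathcal T$, are at most $\kappa$. In addition,}
\[
\sqrt{n_g}\,\big\|\widehat\Omega_g(\theta_g)-\Omega_g(\theta_g)\big\|_2\le\kappa,
\qquad
\Big\|\sup_{\tau\in\mathcal T}\|\widehat\Omega_g^{(1)}(\tau)\|\Big\|_4\le\kappa .
\]

\subparagraph{Relation to GW's assumptions.}
These are GW's conditions of the same names, with eighth moments replaced by lower ones and with unused requirements dropped. The class $\mathcal D_\kappa$ of models satisfying them therefore contains GW's class. Nothing is assumed about the dependence among the $\widehat\Omega_g$, or between them and the $\widehat\theta_g$.

\subparagraph{Uniformity.}
A limit holds uniformly over $\mathcal D_\kappa$ exactly when it holds along every sequence of models in $\mathcal D_\kappa$, since for each $N$ one can pick a model that nearly attains the supremum of the error. We therefore work along an arbitrary sequence, in which $\theta$, $\Sigma$ and all distributions may vary with $N$. The constants $C$ and $K$ depend only on $\kappa$, $C_0$, $D$, $b$ and $v$, and only $C$ may change between occurrences.

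\section{Main results}
\label{sec:results}

Proposition \ref{Moments} translates the assumptions to a scale on which homogeneity and heterogeneity look alike. Proposition \ref{Series} is the key step and deals with the dependence created by $\check\Sigma$. Theorem \ref{Opt} follows from the two.

\subsection{Rescaling and variance estimation}

Define
\[
s^2=\|\Sigma\|+\frac1n,
\qquad
\rho=\frac{\sqrt G}{n^{\ub}s},
\qquad
Y_g=\frac{\widehat\theta_g-\theta}{s},
\qquad
V_g=\frac1{s^2}\Big(\Sigma+\frac{\Omega_g(\theta)}{n_g}\Big).
\]
The number $\rho$ compares a bias of order $n^{-\ub}$ with a standard error of order $s/\sqrt G$. The matrix $V_g$ is deterministic, because it involves $\theta$ and not $\theta_g$. Each set of weights is a perturbation of $V_g^{-1}$:
\begin{equation}
s^2\widehat W_g^\star=(V_g+\Delta+R_g)^{-1},
\quad
s^2W_g^\star=(V_g+R_g^\star)^{-1},
\quad
s^2W_g^\circ=(V_g+R_g^\circ)^{-1},
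\label{Perturb}
\end{equation}
where $\Delta=(\check\Sigma-\Sigma)/s^2$ and
\[
R_g=\frac{\widehat\Omega_g-\Omega_g(\theta)}{n_gs^2},
\qquad
R_g^\star=\frac{\Omega_g(\theta_g)-\Omega_g(\theta)}{n_gs^2},
\qquad
R_g^\circ=\frac{\Omega_{n_g,g}(\theta_g)-\Omega_g(\theta)}{n_gs^2}.
\]

\begin{proposition}
\label{Moments}
Let Assumptions He, E and V be satisfied, with $G\to\infty$ and $\rho\to0$. Then:
\begin{enumerate}
\item[(i)] $K^{-1}\Id\preccurlyeq V_g\preccurlyeq K\,\Id$, $\|Y_g\|_4\le C$ and $\|\E[Y_g]\|\le C\rho/\sqrt G$ for all $g$;
\item[(ii)] $\sum_g\E\big[\|R_g\|^2+\|R_g^\star\|^2\big]\le C\rho^2$ and $\E\big[\max_g\|R_g^\circ\|\big]\to0$;
\item[(iii)] $\max_g\|\E[Y_gY_g']-V_g\|\to0$ and $\Delta=o_{\PP}(1)$.
\end{enumerate}
\end{proposition}

The term $R_g$ contains both the sampling error of $\widehat\Omega_g$ and its dependence on $\theta_g$. Under heterogeneity, the numerator of $R_g$ need not be small. It is of order $s$, however, while the denominator is of order $ns^2$. This is why the two effects need no separate treatment.

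\subsection{The error common to all weights}

For a $D\times D$ matrix $M$ near zero, let
\[
S(M)=\frac1{\sqrt G}\sum_g(V_g+M)^{-1}Y_g .
\]

\begin{proposition}
\label{Series}
Let the $V_g$ be any deterministic matrices with $\|V_g^{-1}\|\le K$, and the $Y_g$ any independent vectors with $\|Y_g\|_2\le L$ and $\|\E[Y_g]\|\le L/\sqrt G$. For $0<r\le1/(2D^2K)$,
\[
\E\Big[\sup_{\|M\|\le r}\|S(M)-S(0)\|\Big]\le4LD^2K^2r .
\]
\end{proposition}

The bound does not depend on $G$. It therefore gives $S(\Delta)=S(0)+o_{\PP}(1)$ whenever $\Delta=o_{\PP}(1)$, however slowly $\Delta$ vanishes and however it depends on the data.

\paragraph{Comparison with a second-order expansion.}
Stopping the expansion of $S(\Delta)$ at the linear term, and bounding the remainder group by group, leaves an error bound of order $\sqrt G\|\Delta\|^2$. The assumptions do not make this small. Take $D=1$, $\Sigma=0$, $n_g=n$, $\widehat\Omega_g=\Omega_g=1$ and $\widehat\theta_g\sim\mathcal N\big(\theta+1/n,(1+n^{-v})/n\big)$. Then $\Delta=n^{-v}+O_{\PP}(G^{-1/2})$, and $\sqrt G\Delta^2$ diverges when $v=1/10$ and $G$ is of order $\sqrt n$. The remainder bound in Section B.5.3 of GW is smaller because it contains $\sum_g\|\delta_g+\widehat\varepsilon_g\|^2$, whereas Taylor's inequality applied to each weight gives $\sum_g\|\delta_g+\widehat\varepsilon_g\|$. Proposition \ref{Series} avoids this difficulty by keeping the cancellation across groups at every order.

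\subsection{Optimal inference}

Write $\widehat J=\sum_g\widehat W_g^\star$, $J^\star=\sum_gW_g^\star$ and $J^\circ=\sum_gW_g^\circ$.

\begin{theorem}
\label{Opt}
Let Assumptions He, E and V be satisfied, with $G\to\infty$ and $G=o\big(N^{1-1/(2\ub)}\big)$. For each $J$ in $\{\widehat J,J^\star,J^\circ\}$, uniformly over $\mathcal D_\kappa$,
\begin{equation}
J^{1/2}\Big(\widehat\theta(\widehat W^\star)-\theta\Big)\stackrel{d}{\longrightarrow}\mathcal N(0,\Id)
\qquad\text{and}\qquad
J^{-1}J^\circ=\Id+o_{\PP}(1).
\label{CLT}
\end{equation}
The asymptotic variance $(J^\circ)^{-1}$ is the smallest among weighted estimators: for all $D\times D$ matrices $W_g$ with an invertible sum,
\begin{equation}
\Big(\sum_gW_g\Big)^{-1}\sum_gW_g\Big(\Sigma+\frac{\Omega_{n_g,g}(\theta_g)}{n_g}\Big)W_g'\,\Big(\sum_gW_g'\Big)^{-1}\succcurlyeq(J^\circ)^{-1}.
\label{Efficiency}
\end{equation}
\end{theorem}

The cases $J=J^\star$ and $J=\widehat J$ are the two limit statements of GW's Theorem 4.5. Inequality \eqref{Efficiency} is its optimality statement, and the case $J=J^\circ$ shows that the adaptive estimator attains the bound. The proof gives two extensions without further work.

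\paragraph{Number of subsamples.}
The growth condition serves only to ensure $\rho\to0$. On $\mathcal D_\kappa\cap\{\|\Sigma\|\ge1/\kappa\}$ we have $\rho^2\le\kappa G^{2\ub+1}/N^{2\ub}$, so $G=o\big(N^{1-1/(2\ub+1)}\big)$ is sufficient there. GW state this wider range in their Proposition 4.4, under an assumption on the weights, but not in their theorem for the adaptive weights.

\paragraph{Other heterogeneity variance estimators.}
The estimator $\check\Sigma$ enters only through $\Delta=o_{\PP}(1)$. Any symmetric estimator equal to $\Sigma+o_{\PP}(s^2)$ can replace it. An example is the matrix $\check\Sigma_+$ obtained by setting the negative eigenvalues of $\check\Sigma$ to zero, whose scalar version GW use in their simulations. Indeed, $\Sigma\succcurlyeq0$ implies $\|\check\Sigma_+-\check\Sigma\|\le\|\check\Sigma-\Sigma\|$.

\section{Concluding remarks}
\label{sec:conclusion}

After rescaling, the adaptive estimator is asymptotically a deterministically weighted average of independent vectors. The same argument covers every degree of heterogeneity, and the single condition $\rho\to0$ limits the number of groups. GW's results on general weighting schemes and on the homogeneity test are separate statements, which are neither used nor reproved here.

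\appendix
\refstepcounter{section}
\section*{\centering Appendix \thesection: Proof section}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition \ref{Moments}}

\paragraph{Part (i).}
The eigenvalues of $\Sigma$ lie in $[\|\Sigma\|/\kappa,\|\Sigma\|]$, and those of $\Omega_g(\theta)$ lie in $[1/\kappa,\kappa]$. Since the groups are balanced, this gives the bounds on $V_g$. Assumptions He and E give
\begin{equation}
\|\delta_g\|_4+\|\widehat\theta_g-\theta_g\|_4\le\kappa\|\Sigma\|^{1/2}+\kappa n_g^{-1/2}\le Cs,
\label{Size}
\end{equation}
so $\|Y_g\|_4\le C$. By \eqref{Model},
\begin{equation}
Y_g=\frac{\delta_g+\widehat\varepsilon_g}{s}+\beta_g,
\qquad
\|\beta_g\|\le\frac{\kappa}{n_g^bs}\le\frac{C\rho}{\sqrt G},
\label{Bias}
\end{equation}
and the first term is centered. This bounds $\E[Y_g]$.

\paragraph{Part (ii).}
The mean value inequality gives $\|\Omega_g(\theta_g)-\Omega_g(\theta)\|\le\kappa\|\delta_g\|$ and
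\[
\|\widehat\Omega_g-\Omega_g(\theta_g)\|\le\sup_{\tau\in\mathcal T}\|\widehat\Omega_g^{(1)}(\tau)\|\,\|\widehat\theta_g-\theta_g\|+\|\widehat\Omega_g(\theta_g)-\Omega_g(\theta_g)\| .
\]
By \eqref{Size}, Assumption V and the Cauchy--Schwarz inequality, both right-hand sides have $L^2$ norm at most $Cs$. Hence $\|R_g\|_2+\|R_g^\star\|_2\le C/(ns)\le C\rho/\sqrt G$. Squaring and summing proves the first claim.

Since $ns^2\ge1$, Assumption V also gives $\|R_g^\circ-R_g^\star\|\le Cn^{-v}$. Thus $\E[\max_g\|R_g^\circ\|]\le C(\rho+n^{-v})$. This vanishes, because $s^2\le\kappa+1$ and $\rho\to0$ force $n\to\infty$.

\paragraph{Part (iii).}
The first term in \eqref{Bias} has variance $\E[\Gamma_g]/s^2=V_g+\E[R_g^\circ]$. Therefore
\[
\|\E[Y_gY_g']-V_g\|\le\E\big[\|R_g^\circ\|+2\|\beta_g\|\,\|Y_g\|+\|\beta_g\|^2\big]\to0
\]
uniformly in $g$. Next, the definition \eqref{Adaptive} of $\check\Sigma$ can be rewritten as
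\[
\Delta=\frac1G\sum_g(Y_gY_g'-V_g)-\overline Y\,\overline Y'-\overline R .
\]
Each entry of the first term has mean $o(1)$ and, by independence and (i), variance $O(1/G)$. Part (i) also gives $\E[\|\overline Y\|^2]=O(1/G)$, and (ii) gives $\|\overline R\|\le\max_g\|R_g\|=o_{\PP}(1)$. Hence $\Delta=o_{\PP}(1)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{Series}}

If the $A_g$ are deterministic matrices of norm at most $a$, the mean of $G^{-1/2}\sum_gA_gY_g$ has norm at most $La$. By independence, its centered part has $L^2$ norm at most $La$. Thus
\begin{equation}
\E\Big[\Big\|\frac1{\sqrt G}\sum_gA_gY_g\Big\|\Big]\le2La .
\label{Linear}
\end{equation}
Let $E_1,\ldots,E_{D^2}$ be the matrices with one entry equal to $1$ and the others $0$. If $\|M\|\le r$, then $M=\sum_im_iE_i$ with $|m_i|\le r$. As $Kr\le1/2$, the series $(V_g+M)^{-1}=\sum_{k\ge0}(-V_g^{-1}M)^kV_g^{-1}$ converges, and
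\begin{align*}
S(M)-S(0)&=\sum_{k\ge1}(-1)^k\sum_{i_1,\ldots,i_k}m_{i_1}\cdots m_{i_k}\,Z_{i_1\ldots i_k},\\
Z_{i_1\ldots i_k}&=\frac1{\sqrt G}\sum_gV_g^{-1}E_{i_1}\cdots V_g^{-1}E_{i_k}V_g^{-1}\,Y_g .
\end{align*}
The vectors $Z_{i_1\ldots i_k}$ do not depend on $M$. There are $D^{2k}$ of order $k$, and each has expected norm at most $2LK^{k+1}$ by \eqref{Linear}. Since $D^2Kr\le1/2$,
\[
\E\Big[\sup_{\|M\|\le r}\|S(M)-S(0)\|\Big]\le2LK\sum_{k\ge1}(D^2Kr)^k\le4LD^2K^2r . \tag*{$\Box$}
\]

\subsection{Proof of Theorem \ref{Opt}}

Fix a sequence of models in $\mathcal D_\kappa$. As $s^2\ge1/n$, we have $\rho^2\le Gn^{1-2\ub}=\big(G/N^{1-1/(2\ub)}\big)^{2\ub}\to0$, so Proposition \ref{Moments} applies. In particular, all the perturbations in \eqref{Perturb} are $o_{\PP}(1)$ uniformly in $g$.

If $\|M_1\|$ and $\|M_2\|$ are at most $1/(2K)$, then $V_g+M_1$ and $V_g+M_2$ have inverses of norm at most $2K$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ then gives
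\begin{equation}
\|(V_g+M_1)^{-1}-(V_g+M_2)^{-1}\|\le4K^2\|M_1-M_2\| .
\label{Inverse}
\end{equation}

\paragraph{The sum of the weights.}
Let $H=G^{-1}\sum_gV_g^{-1}$, whose eigenvalues lie in $[1/K,K]$. By \eqref{Perturb} and \eqref{Inverse}, for each of the three choices of $J$,
\begin{equation}
H_J:=\frac{s^2}{G}J=H+o_{\PP}(1).
\label{Denominator}
\end{equation}
So the symmetric matrix $J$ is positive definite with probability tending to one, and the second claim in \eqref{CLT} follows.

\paragraph{The weighted sum.}
Let $\widehat S=G^{-1/2}\sum_g(V_g+\Delta+R_g)^{-1}Y_g$. With probability tending to one, \eqref{Inverse} and the Cauchy--Schwarz inequality give
\[
\|\widehat S-S(\Delta)\|\le4K^2\Big(\sum_g\|R_g\|^2\Big)^{1/2}\Big(\frac1G\sum_g\|Y_g\|^2\Big)^{1/2}=O_{\PP}(\rho).
\]
Proposition \ref{Series} applies with a fixed $L$, by Proposition \ref{Moments}(i). For $\eta>0$ and small $r>0$, Markov's inequality then yields
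\[
\PP\big(\|S(\Delta)-S(0)\|>\eta\big)\le\PP(\|\Delta\|>r)+Cr/\eta .
\]
Letting $N\to\infty$ and then $r\to0$, we obtain $\widehat S=S(0)+o_{\PP}(1)$.

\paragraph{The central limit theorem.}
For a unit vector $u$, the variable $u'H^{-1/2}S(0)$ is the sum of the independent variables $X_g=G^{-1/2}u'H^{-1/2}V_g^{-1}Y_g$. By Proposition \ref{Moments}(i) and (iii), $\Var(Y_g)=V_g+o(1)$ uniformly in $g$, and
\[
\sum_g\E[X_g]=O(\rho),\qquad\sum_g\Var(X_g)\to1,\qquad\sum_g\E[X_g^4]=O(1/G).
\]
Lyapunov's theorem and the Cram\'er--Wold device give $H^{-1/2}S(0)\stackrel{d}{\to}\mathcal N(0,\Id)$. The inverse and the square root are uniformly continuous on the compact set of symmetric matrices with eigenvalues in $[1/(2K),2K]$. So by \eqref{Perturb} and \eqref{Denominator}, with probability tending to one,
\[
J^{1/2}\Big(\widehat\theta(\widehat W^\star)-\theta\Big)=H_J^{1/2}H_{\widehat J}^{-1}\widehat S=H^{-1/2}S(0)+o_{\PP}(1).
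\]
This proves \eqref{CLT} along the chosen sequence. The sequence was arbitrary, so the convergence is uniform over $\mathcal D_\kappa$.

\paragraph{Efficiency.}
Put $A_g=(\sum_hW_h)^{-1}W_g$ and $A_g^\circ=(J^\circ)^{-1}\Gamma_g^{-1}$. Both families sum to $\Id$, and $\Gamma_g(A_g^\circ)'=(J^\circ)^{-1}$ for all $g$. Expanding the product gives
\[
0\preccurlyeq\sum_g(A_g-A_g^\circ)\,\Gamma_g\,(A_g-A_g^\circ)'=\sum_gA_g\Gamma_gA_g'-(J^\circ)^{-1},
\]
which is \eqref{Efficiency}. \hfill$\Box$

\end{document}
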